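# Surrogate Policy Sets for Constrained Markov Decision Processes: Exponential Conditioning on a Line, Tower Conditioning on a Ring

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cui, Jia, and Guan proposed restricting the policy to a surrogate set, so that the Lagrangian minimizer of a constrained Markov decision process is unique and continuous in the dual variable. We determine how well this can work for one decision maker with average costs. The set must contain every policy that gives each action at least half its uniform probability, and it is chosen knowing only an undirected graph of allowed transitions. Suppose that the graph has $n$ states and that its largest biconnected component has $b$ states. For a fixed number of actions and large $b$, the best worst-case normalized Lipschitz constant of the constraint value lies between $\operatorname{tow}(b-O(1))$ and $\operatorname{tow}(b+O(1))^n$, where $\operatorname{tow}(h)$ is a tower of $h$ twos. It is $2^{\Theta(n)}$ on a line and a tower of height $n\pm O(1)$ on a ring. The lower bound covers all compact sets of the required size, convex or not, and persists when a small constant error is tolerated. The set giving the upper bound also recovers feasible policies under any number of constraints, given Slater's condition and a nonconstant optimal Lagrangian.**

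***Index Terms*—Constrained Markov decision process, Primal-dual, Surrogate policy set, Lower bound.**

## I. Introduction

Constrained Markov decision processes (CMDPs) are often solved by primal-dual reinforcement learning. The policy minimizes a Lagrangian on a fast time scale, and the dual variable follows the constraint violation on a slow one. A difficulty is that the minimizer can jump at the optimal dual variable. The policy is then infeasible on one side of the jump and suboptimal on the other.

Cui, Jia, and Guan [1] exclude such jumps by their Assumption 6, which asks for a unique minimizer whose constraint value is continuous in the dual variable. To enforce it, they propose a strictly convex surrogate policy set, realized in their experiments as an intersection of balls. They argue that the induced set of occupation measures is then strictly convex, and they identify several constraints as a remaining difficulty [1, Sec. V-C and Remark 2].

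A model-free method must choose this set before the transition probabilities and costs are known. We ask how stable the minimizer can then be made. The designer is allowed to know which pairs of states may be joined by a transition. The complete graph corresponds to having no prior knowledge.

This article makes three contributions for a single decision maker. First, when the largest biconnected component has a large number $b$ of states, every compact set containing a fixed neighborhood of the uniform policy has a hard CMDP. In that CMDP, the minimizer has a constant error unless the dual variable lies in an interval of length at most $1/\operatorname{tow}(b-O(1))$. Second, we construct a set that gives a unique minimizer for every nonconstant Lagrangian of every irreducible model on the graph. Its condition number is at most $\operatorname{tow}(b+O(1))^n$ for a fixed number of actions. Third, we show that adding the edge that closes a line into a ring raises the optimal condition number from exponential to tower type.

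## II. Literature Review

The linear programming theory of CMDPs is presented in [2], and multi-time-scale primal-dual learning is developed in [3]. The duality gap is zero [4], but Lagrangian minimizers need not solve the constrained problem [5]. For product policies of several agents, the gap itself can be positive [6]. Our lower bound already holds with one agent and does not use that gap.

The usual remedies change the objective. For discounted problems with state visitation bounded below, entropy regularization gives a smooth dual function with a polynomial smoothness constant [7]. Regularized primal-dual methods [8] and augmented Lagrangian methods [9] have last-iterate guarantees. These results do not address restricting the policy set, for which [1] is the closest work.

Two geometric results are related. Polyak [10] showed that a sufficiently small ball has a convex image under a regular smooth map. Our sets are not small. Grand-Clément, Si, and Wang [11] showed that only rectangular sets of transition kernels are compatible with dynamic programming in full generality. We also impose a requirement over all instances, but on a set of policies, and the answer is quantitative.

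Our proofs use the Markov chain tree theorem [12], entrywise perturbation estimates of the kind in [13], and $st$-numberings [14]. The construction iterates the classical device of convexifying a function by exponentiation [15].

## III. Problem Formulation

Let $\mathcal S$ have $n\ge2$ states, and let there be $A\ge2$ actions. Let $\Pi$ be the set of stationary policies, $\pi^0$ the uniform policy, and
$$\Pi_\epsilon=\{\pi\in\Pi:\pi(s,a)\ge\epsilon/A\text{ for all }s,a\}.$$
For a vector $x$ indexed by states and actions, write $x_s=x(s,\cdot)$. For $X\subseteq\mathcal S$, the vector $x_X$ agrees with $x$ on $X$ and vanishes elsewhere. We put $|x|=\sum_s\|x_s\|_2$.

Fix a connected undirected graph $\mathcal H$ on $\mathcal S$. A *block*, or biconnected component, is a maximal 2-connected subgraph or a bridge. Let $b$ be the largest number of vertices in a block.

**Assumption 1.** *The kernel satisfies $P(s'|s,a)=0$ unless $s'=s$ or $\{s,s'\}$ is an edge of $\mathcal H$. The chain is irreducible under every policy.*

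Let $d_\pi$ be the stationary distribution and $f_\pi(s,a)=d_\pi(s)\pi(s,a)$ the occupation measure. The map $\pi\mapsto f_\pi$ is a bijection onto the polytope of probability vectors satisfying the flow balance equations [2]. An *average cost* is a linear function of $f_\pi$. The CMDP is
$$J^*=\min_{\pi\in\Pi}\{J(\pi):G(\pi)\le\bar G\},\qquad J(\pi)=\langle c,f_\pi\rangle,\quad G(\pi)=\langle g,f_\pi\rangle. \tag{1}$$
Up to a constant, its Lagrangian is $L_\lambda=J+\lambda G$.

A *surrogate set* is a compact set $K$ with $\Pi_{1/2}\subseteq K\subseteq\Pi$. Some size requirement is needed, since a singleton is trivially stable. Minimizers are taken over $K$ from now on, and $\Delta(L)=\max_KL-\min_KL$.

The *condition number* $\kappa(K)\in[0,\infty]$ is the least constant such that
$$\Delta(L_\lambda)\,|G(\pi)-G(\pi')|\le\kappa(K)\,\Delta(G)^2\,|\lambda-\lambda'| \tag{2}$$
for all kernels satisfying Assumption 1, all costs, all $\lambda,\lambda'\ge0$, and all minimizers $\pi$ of $L_\lambda$ and $\pi'$ of $L_{\lambda'}$. It is infinite if no finite constant works. This is a quantitative form of the continuity in [1, Assumption 6]. The normalization removes the units of the costs. It also exempts constant Lagrangians, for which no surrogate set can help.

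Finally, let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. Let $\log^*x$ be the least $h$ with $\operatorname{tow}(h)\ge x$.

## IV. Main Results

### A. A lower bound for every surrogate set

Put $b_0=2^{41}$ and $\eta=2^{-21}$. These constants are not optimized, and the lower bound should be read asymptotically.

**Theorem 1.** *Let $b\ge b_0+2$. For every surrogate set $K$, there is a CMDP satisfying Assumption 1 with the following properties, where $w=\Delta(L_1)/\operatorname{tow}(b-b_0)$.*

1. *We have $|c(s,a)|\le2$, $|g(s,a)|\le1$, and $1/(8n)\le\Delta(L_1)\le2$. Nonzero transition probabilities are at least $1/(6n^2)$. Under every policy, the chain is aperiodic and $d_\pi(s)\ge1/(4n)$ for all $s$.*
2. *For $\lambda\le1-w$, every minimizer of $L_\lambda$ has $G\ge\bar G+\eta$.*
3. *For $\lambda\ge1+w$, every minimizer of $L_\lambda$ has $G\le\bar G-\eta$ and $J\ge J^*+\eta$.*

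*Consequently, $\kappa(K)\ge2^{-23}\operatorname{tow}(b-b_0)$.*

Neither convexity of $K$ nor uniqueness of its minimizers is assumed.

### B. A surrogate set with matching tower height

Fix $0<\epsilon\le1/2$ and put
$$\theta=\frac{\epsilon}{2A},\quad\Lambda=\frac8\theta,\quad N_1=2\Lambda^2,\quad N_{l+1}=e^{7N_l},\quad M=e^{3N_b}.$$
Define functions of $l$ probability vectors by $\psi_0=0$ and
$$\psi_l(x_1,\dots,x_l)=4\exp\!\big(\psi_{l-1}(x_1,\dots,x_{l-1})+\tfrac12N_l\|x_l\|_2^2\big). \tag{3}$$

For each state $o$, list the blocks as $B_1,B_2,\dots$ so that $o\in B_1$ and every union $S_i=B_1\cup\dots\cup B_i$ is connected. Put $S_0=\emptyset$ and $D_i=S_i\setminus S_{i-1}$, and order each $D_i$ arbitrarily. Define
$$\Psi_o(\pi)=\sum_iM^{-2i}\,\psi_{|D_i|}\big((\pi_s)_{s\in D_i}\big),$$
$$K_\epsilon=\{\pi\in\Pi:\ \pi(o,a)\ge\theta(1+\Psi_o(\pi))\text{ for all }o,a\}. \tag{4}$$
Thus the exploration floor at each state depends slightly on the whole policy. The construction uses only $\mathcal H$, $A$, and $\epsilon$.

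**Theorem 2.** *The set $K_\epsilon$ is compact and convex, and $\Pi_\epsilon\subseteq K_\epsilon\subseteq\Pi_{\epsilon/2}$. Under Assumption 1, its set of occupation measures is convex, and every average cost that is nonconstant on $K_\epsilon$ has a unique minimizer. Moreover,*
$$\kappa(K_\epsilon)\le\operatorname{tow}\big(b+\log^*(A/\epsilon)+3\big)^n.$$

## V. Theoretical Analysis

### A. Test kernels

Fix a surrogate set $K$ and let $C=\operatorname{conv}K$. We show that either some model has two distant minimizers, or $C$ has an almost flat piece of boundary. Either outcome gives a hard instance.

Let $\chi(a)$ equal $1$ on $\lfloor A/2\rfloor$ actions, $-1$ on another $\lfloor A/2\rfloor$ actions, and $0$ on any remaining action. Put $\xi_j(x)=\sum_a\chi(a)x(j,a)$. Let $e_j$ equal $\chi/A$ at state $j$ and vanish elsewhere, so that $\xi_j(e_j)\ge2/3$. Define
$$Q_I=\Big\{\sum_{j\in I}t_je_j:|t_j|\le1\Big\}.$$
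Then $\pi^0+\frac12Q_{\mathcal S}\subseteq K$. A point $p\in C$ is *$(I,r)$-thick* if $p\pm re_j\in C$ for every $j\in I$.

A *branch at $j$* is a set $W\not\ni j$ that contains a neighbor $j'$ of $j$ and for which both $W$ and $W^c$ are connected. Given such a set, join spanning trees of $W$ and $W^c$ by the edge $\{j,j'\}$. Put $m_j=n$ and $m_s=1$ for $s\ne j$, and choose $\sigma\in\{-1,1\}$.

The associated *test kernel* moves from $s$ to each tree neighbor with probability $1/(6nm_s)$, except that
$$P(j'|j,a)=\frac{2+\sigma\chi(a)}{6nm_j}.$$
The remaining probability goes to self-loops. We also allow $W=\emptyset$, with any spanning tree and no exceptional transition. We call $j$ the *marked state*.

Put $Y(\pi)=2+\sigma\xi_j(\pi)\in[1,3]$ and $\varphi(\pi)=\pi_{W^c}+Y(\pi)\pi_W$. Detailed balance gives
$$f_\pi(s,\cdot)=\frac{m_s\varphi(\pi)_s}{Z(\pi)},\qquad 0<Z(\pi)\le4n, \tag{5}$$
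where $Z$ is the normalizing constant. Test kernels therefore satisfy Assumption 1 and the kernel bounds of Theorem 1, and $d_\pi(j)\ge1/4$.

Let $\eta_0=2^{-15}$. We distinguish cases according to the following condition.

**Condition 1.** *For every test kernel, with marked state $j$, and every average cost that is nonconstant on $K$, any two minimizers satisfy $|\xi_j(\pi)-\xi_j(\pi')|\le\eta_0$.*

**Lemma 1.** *Under Condition 1, for each test kernel, every $v\in\operatorname{conv}\varphi(K)$ equals $\mathbb E\varphi(\mathbf x)$ for a finitely valued random $\mathbf x\in K$ with $|\xi_j(\mathbf x)-\xi_j(v)|\le\eta_0$.*

*Proof.* The convex hull has dimension at least two. Its affine hull thus contains a line through $v$ on which $\xi_j$ is constant. Moving along this line in both directions reduces the claim to a relative boundary point $v$.

Take an affine function $F$ that is nonnegative on the hull, is not identically zero there, and vanishes at $v$. By (5) and $1/Z=d_\pi(j)/n$, the function $F(\varphi(\pi))/Z(\pi)$ is an average cost. It is nonconstant on $K$. Every policy used in a convex representation of $v$ minimizes it. Their values of $\xi_j$ differ by at most $\eta_0$ and have mean $\xi_j(v)$. □

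Call $(j,X)$ *admissible* if $X$ is a branch at $j$, or if $X=W'\setminus W$ for two branches $W\subset W'$ at $j$. Put $\gamma=\eta_0/4=2^{-17}$. The next lemma turns the approximate Condition 1 into an exact property of $C$.

**Lemma 2.** *Under Condition 1, if $(j,X)$ is admissible, $p\pm e_j/384\in C$, and $q\in C$, then*
$$\tfrac12(p+q)+\gamma(q-p)_X\in C. \tag{6}$$

*Proof.* Let $h$ be an affine function that is nonnegative on $C$, and let $W$ be a branch at $j$. Put $u(x)=h(p+(x-p)_W)-h(p)$. We claim that
$$\eta_0|u(x)|\le h(p)+h(x)\qquad(x\in C). \tag{7}$$

Let $y\in K$ attain $\Phi=\max_K(\eta_0|u|-h)$. One of the points $p'=p\pm e_j/384$ satisfies $|\xi_j(p')-\xi_j(y)|\ge1/576$. It also satisfies $u(p')=0$ and $h(p')\le2h(p)$. Choose $\sigma$ so that $(Y(y)-Y(p'))u(y)\le0$, and put $\bar Y=(Y(y)+Y(p'))/2$.

Lemma 1 with the empty branch gives a random $\mathbf p\in K$ with mean $p'$ and $|Y(\mathbf p)-Y(p')|\le\eta_0$. Lemma 1 with branch $W$ then gives a random $\mathbf x\in K$ with
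$$\mathbb E\varphi(\mathbf x)=\tfrac12\big(\mathbb E\varphi(\mathbf p)+\varphi(y)\big),\qquad|Y(\mathbf x)-\bar Y|\le\eta_0.$$
Both $h-u$ and $Yu$ are affine functions of $\varphi$. Hence
$$\mathbb E(h-u)(\mathbf x)=\tfrac12\big(h(p')+h(y)-u(y)\big),$$
$$\mathbb E(Yu)(\mathbf x)=\tfrac12\mathbb E(Yu)(\mathbf p)+\tfrac12Y(y)u(y).$$
Since $\mathbb Eu(\mathbf p)=0$ and $\bar Y\ge1$, these identities imply
$$\mathbb Eh(\mathbf x)\le\frac{h(p')+h(y)}2+\frac{Y(y)-Y(p')}{4\bar Y}u(y)+\eta_0\mathbb E|u(\mathbf x)|+\frac{\eta_0}2\mathbb E|u(\mathbf p)|.$$

The second term on the right is at most $-|u(y)|/6912\le-4\eta_0|u(y)|=-4(\Phi+h(y))$. The last two terms are at most $\Phi+\mathbb Eh(\mathbf x)$ and $(\Phi+h(p'))/2$. It follows that $\frac52\Phi\le h(p')\le2h(p)$. This proves (7) on $K$, and convexity extends it to $C$.

Applying (7) to the one or two branches that define $X$ gives
$$\gamma\,|h(p+(q-p)_X)-h(p)|\le\tfrac12(h(p)+h(q)).$$
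Thus every such $h$ is nonnegative at the point in (6). Since $C$ is closed and convex, that point belongs to $C$. □

The small displacement in (6) can be amplified by using several marked states.

**Lemma 3.** *Assume Condition 1. Let $(j_1,X_1),\dots,(j_l,X_l)$ be admissible, with distinct $j_i$ and with $j_{i'}\notin X_i$ whenever $i'\ge i$. Put $I=\{j_1,\dots,j_l\}$. Suppose that $p+Q_I/128\subseteq C$, $q\in C$, and $(q-p)_{X_i}=v$ for all $i$. Then*
$$p+\tfrac12(q-p-v)+(1-\delta)v\in C$$
*for a number $\delta\in[0,2(1-\gamma^2)^l]$ that depends only on $l$.*

*Proof.* For $\beta\in(0,1]$, put $F_0(\beta)=\beta$ and
$$F_{l+1}(\beta)=\begin{cases}(\frac12-\gamma)F_l(\beta-\gamma\beta)+(\frac12+\gamma)F_l(\beta+\gamma\beta),&\beta\le2/3,\\ 2\beta-1+(2-2\beta)F_l(1/2),&\beta>2/3.\end{cases}$$
We show by induction that $x_l(\beta)=p+\beta(q-p-v)+F_l(\beta)v$ belongs to $C$. For $l=0$, this is convexity.

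Suppose that $l+1$ pairs are given, and put $j=j_{l+1}$. The induction hypothesis, applied to $p\pm e_j/128$ and the first $l$ pairs, gives
$$x_l(\beta)\pm(1-\beta)e_j/128\in C.$$
For $\beta\le2/3$, apply Lemma 2 with $(j,X_{l+1})$ to $x_l(\beta-\gamma\beta)$ and $x_l(\beta+\gamma\beta)$. The result is $x_{l+1}(\beta)$. For $\beta>2/3$, the point $x_{l+1}(\beta)$ is a convex combination of $q$ and $x_l(1/2)$.

A second induction gives $0\le1-F_l(\beta)\le(1-\gamma^2)^l/\beta$. Its two cases follow from
$$\frac{1/2-\gamma}{1-\gamma}+\frac{1/2+\gamma}{1+\gamma}=\frac{1-2\gamma^2}{1-\gamma^2}\le1-\gamma^2$$
and from $4\beta(1-\beta)\le8/9$ for $\beta>2/3$. Take $\beta=1/2$. □

### B. Proof of the lower bound

Let $B$ be a block with $b\ge b_0+2$ vertices. Deleting its edges from $\mathcal H$ leaves one component $\hat s$ for each $s\in B$. For $X\subseteq B$, put $\hat X=\bigcup_{s\in X}\hat s$.

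**Lemma 4.** *If $X\subset B$ and $B\setminus X$ are nonempty and connected, then $(j,\hat X)$ is admissible for every $j\in B\setminus X$.*

*Proof.* If $j$ has a neighbor in $X$, then $\hat X$ is a branch. Otherwise, take two internally disjoint paths in $B$ from $j$ to a vertex of $X$. Stop each just before it first enters $X$. Extend the union of the stopped paths to a spanning tree of $B\setminus X$.

Delete $j$ from this tree, and let $W$ be the component that meets the first path. The second path shows that $B\setminus W$ is connected. The first shows that $W\cup X$ is connected, and its complement in $B$ is the rest of the tree. Hence $\hat W$ and $\hat W\cup\hat X$ are branches at $j$. □

Write
$$[p,q]_X^\delta=p+\tfrac12(q-p)_{X^c}+(1-\delta)(q-p)_X.$$
If $p$, $q$, and this point belong to $C$, then $\delta$ can be increased up to $1/2$ by mixing with $(p+q)/2$.

Let $k=2^{40}=b_0/2$ and $\delta_0=1/(2k)$. We have $2(1-\gamma^2)^k\le2e^{-64}\le\delta_0$. Under Condition 1, Lemmas 3 and 4 therefore give
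$$p+Q_I/128\subseteq C,\quad q\in C\quad\Longrightarrow\quad[p,q]^{\delta_0}_{\hat X}\in C \tag{8}$$
whenever $X$ is as in Lemma 4 and $I\subseteq B\setminus X$ has $k$ elements.

Let $H(m,r,\delta)$ denote the following statement:

> If $I\subset B$ has $m$ elements, $s\in B\setminus I$, $p$ is $(I,r)$-thick, $q\in C$, and $(q-p)_{\hat I}=0$, then $[p,q]^\delta_{\hat s}\in C$.

**Lemma 5.** *Condition 1 implies $H(2k,1/4,\delta_0)$.*

*Proof.* Order $B$ as in Lemma 11 of the Appendix. Split $I$ into its first $k$ elements $I_1$ and its last $k$ elements $I_2$. Call $x$ *good* if $x+Q_{I_i}/32\subseteq C$ for $i=1,2$. By (8) with $X=\{s\}$, it suffices to show that $p$ is good.

The points $x_t=p+2^{-t}(\pi^0-p)$ are $(I,1/4)$-thick, and $x_0$ is good. Suppose that $x_t$ is good, and put $x=x_{t+1}$. Convexity gives $x+Q_{I_i}/64\subseteq C$ for both $i$.

List $I_1$ in order as $s_1,\dots,s_k$, and choose $v_l\in Q_{\{s_l\}}/4$. Put $u_1=v_1/4$ and $u_l=(1-\delta_0)u_{l-1}+v_l/4$. Then $x+u_1\in C$. For $l\ge2$, convexity gives $x+v_l/2+Q_{I_2}/128\subseteq C$. Let $X$ be the initial segment of $B$ ending at $s_{l-1}$. By (8) and induction on $l$,
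$$x+u_l=[x+v_l/2,\ x+u_{l-1}]^{\delta_0}_{\hat X}\in C.$$

Since $(1-\delta_0)^k\ge1/2$, the possible values of $u_k$ cover $Q_{I_1}/32$. Reversing the order gives the same conclusion for $I_2$. Thus every $x_t$ is good, and so is their limit $p$. □

From here on, each additional state gains one exponential.

**Lemma 6.** *Suppose that $H(m,r,\delta)$ holds and $0<\delta\le\tau\le1/8$. Let*
$$r'=\frac r{(1-\tau)^2},\qquad2e^{-\tau^2/(4\delta)}\le\delta'\le\frac12.$$
*For any $I,s,p,q$ satisfying the hypotheses of $H(m+1,r',\delta')$, there is an $(I,r)$-thick point*
$$p+\alpha(q-p)_{\hat s^c}+(1-\omega)(q-p)_{\hat s} \tag{9}$$
*with $0\le\alpha\le1/2$ and $0\le\omega\le\delta'$. In particular, $H(m+1,r',\delta')$ holds.*

*Proof.* Put $N=\lfloor\tau/\delta\rfloor$ and $\rho_t=(1-\delta)^tr'$. For $t\le N$, we have $(1-\delta)^t\ge1-\tau$, and hence $(1-\tau)\rho_t\ge r$. Starting from $x_0=p$, we construct $(I,\rho_t)$-thick points $x_t$ with $(q-x_t)_{\hat I}=0$.

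Given $x_t$, apply the map $y\mapsto[x_t,y]^\delta_{\hat s}$ to $q$ a total of $N$ times. By $H(m,r,\delta)$ for any $m$ elements of $I$, this gives
$$q'=x_t+2^{-N}(q-x_t)_{\hat s^c}+(1-\delta)^N(q-x_t)_{\hat s}\in C.$$
The point $x'=x_t+\tau(q'-x_t)$ is $(I,r)$-thick by convexity. For each $j\in I$, apply $H(m,r,\delta)$ with the set $I\setminus\{j\}$ and the state $j$. Since $(q'-x_t)_{\hat I}=0$, we obtain
$$[x',\ x_t\pm\rho_te_j]^\delta_{\hat j}=x_t+\tfrac\tau2(q'-x_t)\pm\rho_{t+1}e_j\in C.$$
We may therefore take $x_{t+1}=x_t+\frac\tau2(q'-x_t)$.

Each $x_t$ has the form (9), with $\alpha_0=0$ and $\omega_0=1$. The coefficients stay in $[0,1]$ and satisfy
$$\alpha_{t+1}\le\alpha_t+2^{-N},\qquad\omega_{t+1}\le(1-\tau/4)\omega_t.$$
Thus $\alpha_N\le N2^{-N}\le1/2$ and $\omega_N\le e^{-\tau N/4}\le\delta'$. Mixing $x_N$ with $q$ raises $\alpha$ to $1/2$ without increasing $\omega$. This proves the last assertion. □

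The next lemma produces the hard instance. It holds for every connected graph.

**Lemma 7.** *Let $0<\omega\le2^{-23}$. Suppose that either Condition 1 fails, or there are a relative boundary point $q$ of $C$, a state $j$, and $\omega'\in[0,\omega]$ with*
$$q+\omega'(\pi^0-q)\pm e_j/4\in C. \tag{10}$$
*Then some CMDP satisfies Assumption 1 and items 1–3 of Theorem 1 with $w=2^{22}\omega\Delta(L_1)$. Moreover, $\kappa(K)\ge2^{-45}/\omega$.*

*Proof.* In the first case, take a test kernel, an average cost $L$, and two minimizers $x^\pm$ that violate Condition 1. In the second case, let $x^\pm$ be the points in (10), and take a test kernel marked at $j$ with $W=\emptyset$. Its stationary distribution does not depend on the policy. Hence a nonconstant linear function minimized over $C$ at $q$ is an average cost $L$.

In both cases, $f_{x^\pm}\in\operatorname{conv}\{f_\pi:\pi\in K\}$, and we may assume $\xi_j(x^+)-\xi_j(x^-)\ge\eta_0$.

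Replace the one-step cost $\ell$ of $L$ by its advantage function under $\pi^0$. By the Poisson equation, this changes $L$ by a constant and gives $\sum_a\ell(s,a)=0$ for every $s$. Rescale so that $\max|\ell(s,a)|=1$. Then $L(\pi^0)=0$.

At a pair with $|\ell(s,a)|=1$, move $\pi^0_s$ halfway toward action $a$. The resulting policy $\pi$ is in $K$ and has $|L(\pi)|=d_\pi(s)/2$. Hence $1/(8n)\le\Delta(L)\le2$.

Let $L^*=\min_KL$. In the second case, the nonnegative numbers $L(x^\pm)-L^*$ sum to $2\omega'|L^*|$. In the first, they vanish. Thus
$$L(x^\pm)-L^*\le2\omega|L^*|\le\min\{\eta,\eta w\}. \tag{11}$$

Let $\bar\xi$ be the mean of $\xi_j(x^\pm)$. Put $g(j,a)=(\chi(a)-\bar\xi)/2$, and let $g$ vanish at the other states. Put $c=\ell-g$, so that $L_\lambda=L+(\lambda-1)G$. Let $\bar G$ be the mean of $G(x^\pm)$. Since $d_\pi(j)\ge1/4$, we have $G(x^+)-G(x^-)\ge\eta_0/8=8\eta$.

Let $\pi$ minimize $L_\lambda$. If $\lambda\le1-w$, comparison with $x^+$ and (11) give
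$$G(\pi)\ge G(x^+)-\eta\ge\bar G+3\eta.$$
If $\lambda\ge1+w$, comparison with $x^-$ gives $G(\pi)\le\bar G-3\eta$, and therefore $J(\pi)\ge L^*-\bar G+3\eta$. The occupation measure $(f_{x^+}+f_{x^-})/2$ is feasible for (1), so $J^*\le L^*-\bar G+\eta$. This proves items 1–3.

Finally, apply (2) with $\lambda=1$ and $\lambda'=1\pm w\ge0$. For one sign, the difference in $G$ is at least $\eta$. Since $\Delta(G)\le2$, we get $\kappa(K)\ge\eta\Delta(L_1)/(4w)=2^{-45}/\omega$. □

*Proof of Theorem 1.* We apply Lemma 7 with $\omega=2^{-22}/\operatorname{tow}(b-b_0)$. It suffices to derive (10) under Condition 1. Put
$$T_0=2^{33},\quad T_{i+1}=2^{T_i},\quad\tau_i=2^{-i-3},\quad\delta_i=\frac{\tau_i^2}{4T_i},$$
$$r_0=\frac14,\quad r_{i+1}=\frac{r_i}{(1-\tau_i)^2}.$$
This agrees with the earlier value of $\delta_0$. Since $\sum_i\tau_i=1/4$, every $r_i$ lies in $[1/4,1/2]$. Since $T_i\ge5i+25$, we have $(e/2)^{T_i}\ge2^{2i+11}$, which is the inequality $2e^{-T_i}\le\delta_{i+1}$. Lemmas 5 and 6 give $H(2k+i,r_i,\delta_i)$ whenever $2k+i<b$.

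Fix $s\in B$, and let $q$ be the last point of $C$ on the ray $\pi^0+te_s$, $t\ge0$. Take $I=B\setminus\{s\}$, $p=\pi^0$, and $i=b-b_0-1\ge1$. Lemma 6, applied to $H(2k+i-1,r_{i-1},\delta_{i-1})$, gives an $(I,1/4)$-thick point $q+\omega'(\pi^0-q)$ with
$$\omega'\le\delta_i\le\frac1{\operatorname{tow}(i+4)}\le\frac{2^{-22}}{\operatorname{tow}(i+1)}=\omega.$$
This is (10). □

### C. Proof of the upper bound

For a direction $z=(z_1,\dots,z_l)$, put
$$V_l(z)=\max_{U\subseteq\{1,\dots,l\}}\Big|\sum_{s\in U}\langle\nabla_s\psi_l,z_s\rangle\Big|.$$

**Lemma 8.** *On the product of simplices, $\psi_l$ and each $\|\nabla_s\psi_l\|_2$ are at most $e^{3N_l}$. Moreover,*
$$\nabla^2\psi_l(z,z)\ge\Lambda|z|V_l(z)+\Lambda^2|z|^2. \tag{12}$$

*Proof.* We use induction on $l$. Let $M'=e^{3N_{l-1}}$ for $l>1$ and $M'=0$ for $l=1$. Then $N_l\ge M'^2+2\Lambda^2$ and $N_l\ge M'$. By (3), the value and the partial gradients are bounded by $4N_le^{3N_l/2}\le e^{3N_l}$.

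Write $z=(z',z_l)$, $u=\Lambda|z'|$, and $v=\Lambda\|z_l\|_2$. Let $y$ be the absolute value of the derivative of the exponent in (3) along $z$. Put $V'=V_{l-1}(z')\le M'u/\Lambda$. Passing to the complement of $U$ when $l\in U$ gives $V_l\le\psi_l(V'+y)$. The induction hypothesis gives
$$\nabla^2\psi_l(z,z)/\psi_l\ge uV'+u^2+(M'^2/\Lambda^2+2)v^2+y^2.$$
Consequently,
$$\begin{aligned}\frac{\nabla^2\psi_l(z,z)-(u+v)V_l}{\psi_l}&\ge u^2+\Big(\frac{M'^2}{\Lambda^2}+2\Big)v^2-\frac{M'}\Lambda uv+y^2-(u+v)y\\&\ge\tfrac34u^2+2v^2-\tfrac14(u+v)^2\\&\ge\tfrac14(u+v)^2.\end{aligned}$$
Since $\psi_l\ge4$, (12) follows. □

Each $\Psi_o$ is therefore convex, takes values in $[0,1]$, and has $\|\nabla_s\Psi_o\|_2\le1$. This proves the first sentence of Theorem 2.

Now fix a kernel satisfying Assumption 1. Along a differentiable path in $\Pi_{\epsilon/2}$, write $z=\dot\pi$ and $w_s=\dot d(s)/d(s)$. Put $R=\theta^{-2n}$. Each tree weight in Lemma 10 of the Appendix is a polynomial in $\pi$ with nonnegative coefficients. Each of its monomials has at most one factor from each state. All policy entries lie in $[\theta,1]$, so
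$$|w_s|\le\frac{2|z|}\theta,\qquad|w_s-w_{s'}|\le\frac{2|z|}\theta,\qquad\frac{d_\pi(s)}{d_{\pi'}(s)}\le R\quad(\pi,\pi'\in\Pi_{\epsilon/2}). \tag{13}$$

**Lemma 9.** *Along any affinely parametrized segment of occupation measures of policies in $\Pi_{\epsilon/2}$,*
$$\frac{d^2}{dt^2}\big(d(o)\Psi_o(\pi)\big)\ge d(o)M^{-2n}|z|^2.$$

*Proof.* Both $d(s)$ and $d(s)\pi_s$ are affine in $t$. Hence $\ddot\pi_s=-2w_sz_s$, and the second derivative divided by $d(o)$ equals
$$\nabla^2\Psi_o(z,z)-2\sum_s(w_s-w_o)\langle\nabla_s\Psi_o,z_s\rangle. \tag{14}$$

Put $\zeta_i=|z_{D_i}|$ and $Z_i=|z_{S_i}|$. Since $S_i$ is a connected union of blocks, each component outside $S_i$ is attached to it at a single vertex. The stationary flows into and out of that component are equal. The restriction of $d$ to $S_i$ is therefore invariant for the irreducible chain in which moves out of $S_i$ become self-loops. Applying (13) to this chain gives
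$$|w_s-w_o|\le2Z_i/\theta\qquad(s\in S_i).$$

We also have $\sum_s|\langle\nabla_s\psi_l,z_s\rangle|\le2V_l$. By Lemma 8, the contribution of $D_i$ to (14) is at least $M^{-2i}$ times
$$\Lambda^2\zeta_i^2-\Lambda M\zeta_iZ_{i-1}\ \ge\ \tfrac12\Lambda^2\zeta_i^2-\tfrac12M^2Z_{i-1}^2\ \ge\ 2Z_i^2-M^2Z_{i-1}^2.$$
The last step uses $Z_i^2\le2\zeta_i^2+2Z_{i-1}^2$ and $\Lambda^2,M^2\ge8$. Summing over the at most $n$ blocks gives at least $\sum_iM^{-2i}Z_i^2\ge M^{-2n}|z|^2$. □

*Proof of Theorem 2.* The occupation measures of $\Pi_{\epsilon/2}$ form a convex set. Within it, (4) becomes
$$f(o,a)-\theta d(o)-\theta d(o)\Psi_o(\pi)\ge0.$$
The left side is concave in $f$ by Lemma 9. Hence the occupation measures of $K_\epsilon$ form a convex set.

*Step 1: midpoints have slack.* Take $\pi,\pi'\in K_\epsilon$ and put $D=|\pi-\pi'|$. Let $\bar f=(f_\pi+f_{\pi'})/2$ have policy $\bar\pi$ and state distribution $\bar d$. Along the segment from $f_\pi$ to $f_{\pi'}$,
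$$z_s=\frac{d_\pi(s)d_{\pi'}(s)}{d(s)^2}(\pi'_s-\pi_s).$$
Thus $|z|\ge D/R$ and $d\ge\bar d/R$. By Lemma 9, $\bar\pi$ satisfies every inequality in (4) with slack at least
$$\nu=\frac{\theta D^2}{8M^{2n}R^3}.$$
In particular, $\nu\le1$.

*Step 2: quadratic growth.* Let $\pi^+$ maximize an average cost $L$ over $K_\epsilon$. Put $\tau=\nu/(6nR)$ and $\tilde f=\bar f+\tau(\bar f-f_{\pi^+})$. This vector satisfies the balance equations, and its state marginal obeys $\tilde d\ge\bar d/2$. Its normalized rows satisfy
$$\|\tilde\pi_s-\bar\pi_s\|_2=\frac{\tau d_{\pi^+}(s)}{\tilde d(s)}\|\bar\pi_s-\pi^+_s\|_2\le3\tau R.$$
These rows are positive, and each slack changes by at most $3\tau R(1+n)\le\nu$. Hence $\tilde\pi\in K_\epsilon$.

If $\pi$ minimizes $L$, then $L(\tilde\pi)\ge L(\pi)$. Rearranging and using $\tau\le1$ gives
$$L(\pi')-L(\pi)\ge\tau\Delta(L)=\mu\Delta(L)D^2,\qquad\mu=\frac{\theta}{48nM^{2n}R^4}. \tag{15}$$
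This proves uniqueness when $\Delta(L)>0$.

*Step 3: sensitivity.* Suppose that $D>0$, and now follow the straight segment from $\pi$ to $\pi'$ in policy space. By (13), entrywise,
$$|\dot f|\le\frac{3D}\theta f\le\frac{3ARD}\theta f_{\pi^0}.$$
Put $v=\theta\dot f/(9ARD)$. Its entries are bounded in absolute value by those of $f_{\pi^0}/3$. Thus $f_{\pi^0}\pm v$ are occupation measures of policies in $\Pi_{1/2}$, and $|\langle g,v\rangle|\le\Delta(G)/2$. Since $A/\theta\le R$, integration gives
$$|G(\pi)-G(\pi')|\le5R^2\Delta(G)D. \tag{16}$$

If $\pi$ and $\pi'$ minimize $L_\lambda$ and $L_{\lambda'}$, respectively, then (15) gives
$$\mu\Delta(L_\lambda)D^2\le|\lambda-\lambda'|\,|G(\pi)-G(\pi')|.$$
Combining this with (16) yields
$$\kappa(K_\epsilon)\le\frac{25R^4}\mu\le\big(2400\,\theta^{-17}e^{6N_b}\big)^n\le N_{b+1}^n.$$
Finally, $11N_{l+1}\le2^{11N_l}$ and $11N_1=5632(A/\epsilon)^2\le\operatorname{tow}(\log^*(A/\epsilon)+3)$. The stated bound follows. □

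### D. Discussion of feasibility

The next proposition addresses the difficulty in [1, Remark 2] for one decision maker.

**Proposition 1.** *Under Assumption 1, consider any finite number of constraints $G_i\le\bar G_i$, all satisfied strictly by some policy in $K_\epsilon$. Let $\lambda^*$ solve the dual problem over $K_\epsilon$. If $J+\sum_i\lambda_i^*G_i$ is nonconstant on $K_\epsilon$, then its unique minimizer is feasible and is optimal among the feasible policies of $K_\epsilon$.*

*Proof.* By Theorem 2, the problem is convex in the occupation measure. Slater's condition gives strong duality, so a constrained optimum minimizes the Lagrangian at $\lambda^*$. By Theorem 2, there is no other minimizer. □

**Remark 1.** *Intersections of balls of moderate radius do not ensure [1, Assumption 6] for all models, even after constant Lagrangians are excluded. Let $b\ge b_0+2$, and let the surrogate set $K$ be an intersection of Euclidean balls of radius at most $\rho$ in the affine hull of $\Pi$. If $x\pm e_j/4\in K$, then $K$ contains the ball about $x$ of radius $\|e_j\|_2^2/(32\rho)\ge1/(48A\rho)$. Under Condition 1, the proof of Theorem 1 gives such an $x$ within distance $2^{-22}/\operatorname{tow}(b-b_0)$ of the boundary. Hence Condition 1 fails whenever $\rho\le\operatorname{tow}(b-b_0)/A$. Some nonconstant Lagrangian then has two minimizers whose constraint values differ by at least $8\eta$.*

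**Remark 2.** *Theorem 1 applies to each agent's surrogate set in the setting of [1], through models in which only that agent's action matters. We do not claim Theorem 2 for product policies of several agents. Both theorems concern exact Lagrangian minimizers. They are not running-time bounds, and they do not limit methods that change the objective, such as [7]–[9].*

## VI. Examples

Fix $A$, and let $\kappa^*$ be the infimum of $\kappa(K)$ over all surrogate sets.

### A. Case 1: a line

Let $\mathcal H$ be the path $1,\dots,n$, as in a controlled birth-death process. Here $b=2$, so Theorem 2 gives $\kappa^*\le2^{O(n)}$.

For the converse, fix $K$ and suppose that Condition 1 holds. Let $q$ be the last point of $C$ on the ray $\pi^0+te_n$, $t\ge0$. Apply Lemma 3 with $p=\pi^0\pm e_1/2$, $v=q-\pi^0$, and
$$j_i=n-i,\qquad X_i=\{n-i+1,\dots,n\},\qquad1\le i\le n-2.$$
This gives (10) with $j=1$ and $\omega'\le2(1-\gamma^2)^{n-2}$. Lemma 7 covers this case as well as the failure of Condition 1. For large $n$, it gives $\kappa(K)\ge2^{-46}(1-\gamma^2)^{2-n}$. Thus
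$$\kappa^*=2^{\Theta(n)}.$$
In particular, the exponential dependence on $n$ in Theorem 2 cannot be removed in general.

### B. Case 2: a ring

Add the edge $\{1,n\}$. Now $b=n$, and Theorems 1 and 2 give, for large $n$,
$$\operatorname{tow}(n-O(1))\le\kappa^*\le\operatorname{tow}(n+O(1)).$$
The same bounds hold for every 2-connected graph, including rectangular grids and the complete graph.

Every test kernel on the ring is supported on a spanning tree, so it is itself a birth-death process. The increase from exponential to tower type is thus already forced by not knowing which edge of the ring is unused.

## VII. Conclusion

For one decision maker, a surrogate set chosen from the transition graph alone can make the minimizer of every nonconstant Lagrangian unique. Among sets containing $\Pi_{1/2}$, and for a fixed number of actions and large $b$, the best condition number lies between $\operatorname{tow}(b-O(1))$ and $\operatorname{tow}(b+O(1))^n$. Allowing nonconvex sets or a small constant error does not remove the lower bound. The corresponding question for directed transition graphs is left open.

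## Appendix

We use the following published results.

**Lemma 10.** *(Markov chain tree theorem [12]) For a finite irreducible chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on the edges of the tree.*

**Lemma 11.** *($st$-numbering [14]) The vertices of a 2-connected graph can be ordered so that every vertex except the first has an earlier neighbor and every vertex except the last has a later neighbor. In particular, every initial segment and every final segment is connected.*
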